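\documentclass[prd,aps,notitlepage,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Er}{E_{\mathrm r}}

\begin{document}
\title{Complex Conditional Types: High-Rate Reliability of\\ Full-Rank Compound Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical conditional types give codes whose high-rate error exponent is optimal for all channels at once. For classical-quantum channels such codes need not exist. We determine what can be achieved instead, for any compact family of channels with a finite input alphabet and full-rank, finite-dimensional outputs. Our conditional types are tuples of complex matrices of unit trace. We prove that a positive, continuous and sufficiently small assignment of exponents to the channels is achieved by one sequence of constant-composition codes if and only if a certain set of these types contains no path from the family to a useless channel. On an interval of rates ending at capacity, this gives the reliability function of the compound channel as a variational problem on a single copy. The same formula holds for arbitrarily varying channels with full-rank outputs and shared randomness, even against an entangled jammer. A qubit example shows that a jammer can force the reliability strictly below that of every memoryless channel it can induce.
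\end{abstract}
\maketitle

\section{Introduction}

The classical method of types has two parts \cite{Csiszar}. Types handle hypothesis testing and source coding, and conditional types handle channels. The second part produces universal codes, which at high rates decode an unknown channel as reliably as a known one. This determines the high-rate reliability of compound channels \cite[Ch.~10]{CK} and of arbitrarily varying channels with shared randomness \cite{HT}.

Grootveld \cite{Grootveld} gave a quantum version of the first part by discretizing Keyl's estimator \cite{Keyl}, and applied it to composite hypothesis testing. For classical-quantum channels, the high-rate reliability of a \emph{known} channel has been determined \cite{BH,Dalai,Renes,LY,CL}, as have the compound and arbitrarily varying capacities \cite{BB,Hayashi,AB,BDNW}. The classical conclusion about unknown channels, however, is false. Watanabe, Hayashi, Matsuura and Cheng \cite{WHMC} found a family on which no fixed coding scheme attains the reliability of each member, and proved a converse for unitarily invariant decoders. The exponent obtained on one channel therefore limits the exponents available on others, and the problem is to find this tradeoff.

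We solve it for small exponents, for any compact family of channels with full-rank outputs and with no restriction on the decoder. Classically, one asks whether the conditional types close to the family are disjoint from those carrying little information. We allow conditional types to be complex matrices, replace the union of the two sets by a plurisubharmonic hull, and ask whether they are \emph{disconnected} inside it (Theorem~\ref{thm:main}). This gives the reliability near capacity of full-rank compound channels (Theorem~\ref{thm:compound}), and of full-rank arbitrarily varying channels with shared randomness (Corollary~\ref{cor:avc}). The formula has no limit over blocklength. It can be strictly smaller than the reliability of the worst channel, even for a convex family of qubit channels (Theorem~\ref{thm:gap}). The codes come from a one-shot bound, valid for every finite classical-quantum channel, that converts hypothesis tests into a decoder (Proposition~\ref{prop:oneshot}).

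\section{Preliminaries}

\subsection{Notation}

Let $\mc D_d$ be the set of states on $\mb C^d$, let $\|\cdot\|_2$ be the Hilbert--Schmidt norm, and write $\{A\ge t\}$ for a spectral projection of a Hermitian operator $A$. A \emph{test} is an operator $0\le T\le\one$. Logarithms are natural.

Fix a finite alphabet $\mc X$. A \emph{channel} is a tuple $W=(W_a)_{a\in\mc X}$ of states in $\mc D_d$. We identify a state $\sigma$ with the useless channel whose outputs all equal $\sigma$. For a word $x\in\mc X^n$ and any tuple of matrices $Z=(Z_a)$, put $Z_x=Z_{x_1}\otimes\cdots\otimes Z_{x_n}$. If the letter $a$ occurs $n_a$ times in $x$, the type of $x$ is $P_x(a)=n_a/n$.

Throughout, $\mc W$ is a nonempty compact set of channels with full-rank outputs. We fix $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
W_a\ge\kappa\one\qquad(W\in\mc W,\ a\in\mc X).
\end{equation}
With $D$ the quantum relative entropy, the Holevo information and the compound capacity are
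\[
I(P,W)=\sum_aP(a)\,D\Big(W_a\,\Big\|\sum_bP(b)W_b\Big),\qquad C=\max_P\min_{W\in\mc W}I(P,W).
\]

A code of size $M$ consists of words $x(1),\dots,x(M)\in\mc X^n$ and a POVM $\{\Lambda_k\}_{k=1}^M$. Its error on $W$ is
\[
\err(W)=\frac1M\sum_k\Tr[W_{x(k)}(\one-\Lambda_k)].
\]
It has rate $R$ if $M=\lceil e^{nR}\rceil$. A code with shared randomness is a probability distribution over codes of one size, and its error is the expected error. All terms $o(n)$ below are uniform in $W\in\mc W$ and $\sigma\in\mc D_d$.

\begin{definition}
A \emph{profile} is a continuous function $E:\mc W\to\mb R$. It is \emph{achievable} at rate $R$ and composition $P$ if there are codes of rate $R$, one for each blocklength $n$, whose codewords share a type $P_n\to P$ and which satisfy
$\err(W)\le e^{-nE(W)+o(n)}$ for all $W\in\mc W$.
\end{definition}

\subsection{Symmetry and sequential measurements}

The first lemma is the usual integral formula for the projection onto a symmetric subspace \cite{Harrow}, applied to the Hilbert space $M_d(\mb C)$ once for each letter.

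\begin{lemma}[Symmetric tensors]\label{lem:sym}
Let $B$ be an operator on $(\mb C^d)^{\otimes n}$ that commutes with all permutations fixing the word $x$. Then
\[
\|B\|_2^2\le(n+1)^{d^2|\mc X|}\max\big\{|\Tr[BY_x]|^2:\ \|Y_a\|_2=1\text{ for all }a\big\}.
\]
\end{lemma}

\begin{lemma}[Postselection \cite{CKR}]\label{lem:post}
There is a probability measure $\nu$ on $\mc D_d$ such that every permutation-invariant state $\tau$ on $(\mb C^d)^{\otimes n}$ satisfies $\tau\le(n+1)^{d^2}\int\sigma^{\otimes n}d\nu(\sigma)$.
\end{lemma}

Let $T\ge0$ be permutation invariant. Taking $\tau$ maximally mixed on the top eigenspace of $T$ gives
\begin{equation}\label{eq:post}
\|T\|\le(n+1)^{d^2}\max_{\sigma\in\mc D_d}\Tr[T\sigma^{\otimes n}].
\end{equation}

\begin{lemma}[Quantum union bound \cite{Gao}]\label{lem:union}
Let $\psi$ be a unit vector and $Q_1,\dots,Q_j$ projections. Put $\psi'=Q_j\cdots Q_1\psi$ and $u=\sum_i\|(\one-Q_i)\psi\|^2$. Then $\|\psi-\psi'\|^2\le u$ and $1-\|\psi'\|^2\le4u$.
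\end{lemma}

\subsection{Plurisubharmonic functions}

An upper semicontinuous function on $\mb C^N$ is \emph{plurisubharmonic} (psh) if its composition with every holomorphic curve is subharmonic. An example is $\log\sum_i|f_i|^2$ with $f_i$ holomorphic. We use two standard theorems.

\begin{lemma}[Disc formula \cite{Poletsky}]\label{lem:poletsky}
For continuous $g:\mb C^N\to\mb R$, the largest psh function below $g$ is
\[
z\longmapsto\inf_h\frac1{2\pi}\int_0^{2\pi}g(h(e^{i\theta}))\,d\theta,
\]
where $h$ ranges over polynomial maps $\mb C\to\mb C^N$ with $h(0)=z$.
\end{lemma}

The theorem is usually stated for maps holomorphic near the closed unit disc. As $g$ is continuous, their Taylor polynomials give the same infimum.

\begin{lemma}[H\"ormander's estimate {\cite[Theorem 4.4.2]{Hormander}}]\label{lem:hormander}
Let $\varphi$ be psh on $\mb C^N$, and let $\chi$ be a smooth function with $\int|\bar\partial\chi|^2e^{-\varphi}<\infty$. There is a function $v$ such that $\chi-v$ is entire and
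\[
\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\bar\partial\chi|^2e^{-\varphi}.
\]
\end{lemma}

\section{Complex Conditional Types}

A \emph{complex conditional type} is a point of the affine space
\[
\mb A=\{Z=(Z_a)_{a\in\mc X}:\ Z_a\in M_d(\mb C),\ \Tr Z_a=1\}.
\]
Every channel is such a point. We identify $\mb A$ with $\mb C^N$, using the Hilbert--Schmidt distance and taking the useless channel $O=\one/d$ as origin. For a distribution $P$ on $\mc X$ and a channel $V$ with full-rank outputs, let
\[
D_2(Z\|V|P)=\min\Big\{\sum_aP(a)\log\|V_a^{-1/2}Z_a\|_2^2,\ \ \sum_aP(a)\log\|Z_aV_a^{-1/2}\|_2^2\Big\}.
\]
When $Z$ is a channel, this is the average Petz--R\'enyi divergence of order two. Given a positive profile $E$ and a rate $R>0$, put
\[
g_0(Z)=\inf_{\sigma\in\mc D_d,\ \sigma>0}D_2(Z\|\sigma|P)-R,\qquad
g_1(Z)=\min_{W\in\mc W}\big[D_2(Z\|W|P)-E(W)\big],
\]
and
\begin{equation}\label{eq:w}
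w(Z)=\inf_h\frac1{2\pi}\int_0^{2\pi}\min\{g_0,g_1\}\big(h(e^{i\theta})\big)\,d\theta,
\end{equation}
where $h$ ranges over polynomial maps $\mb C\to\mb A$ with $h(0)=Z$.

\begin{definition}
The pair $(E,R)$ is \emph{separated} at $P$ if no continuous path in $\{Z\in\mb A:w(Z)<0\}$ joins a point of $\mc W$ to $O$.
\end{definition}

This condition involves only $d\times d$ matrices. Our main result is that it decides achievability.

\begin{theorem}[Achievable exponents]\label{thm:main}
Let $\mc W$ be a compact family satisfying \eqref{eq:kappa}, let $R\ge R_0>0$, and let $P$ be a distribution on $\mc X$. There is $E_*>0$, depending only on $d$, $\kappa$ and $R_0$, such that the following hold for every positive profile $E$.
\begin{enumerate}
\item (Converse): If $E$ is achievable at rate $R$ and composition $P$, then $(E,R)$ is separated at $P$.
\item (Achievability): If $(E,R)$ is separated at $P$ and $E\le E_*$ on $\mc W$, then $E$ is achievable at rate $R$ and composition $P$.
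\end{enumerate}
\end{theorem}

The proof passes through a testing problem. Fix words $x=x^{(n)}\in\mc X^n$ with $P_x\to P$. Call $(E,R)$ \emph{testable} if there are tests $T=T_n$ with
\begin{equation}\label{eq:testable}
\Tr[W_x(\one-T)]\le e^{-nE(W)+o(n)}\quad(W\in\mc W),\qquad
\Tr[\sigma^{\otimes n}T]\le e^{-nR+o(n)}\quad(\sigma\in\mc D_d).
\end{equation}
A pair with $E\le0$ is testable, by $T=0$. We will show that testability is equivalent to separation, that small exponents can be traded for rate, and that the resulting family of tests yields a code. We begin with the elementary properties of $w$.

\begin{lemma}\label{lem:regular}
Let $E>0$ and $R>0$.
\begin{enumerate}
\item The functions $g_0,g_1,w$ are uniformly continuous, $w$ is psh, and $w\le\min\{g_0,g_1\}$. If $P$ has full support, the sets $\{w\le t\}$ are compact.
\item Within $\{w<0\}$, every point of $\{g_1<0\}$ is joined by a path to $\mc W$, and every point of $\{g_0<0\}$ is joined to $O$.
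\end{enumerate}
\end{lemma}

\begin{proof}
For a full-rank state $\tau$ and a matrix $Y$ of unit trace, Cauchy--Schwarz and $\tau\le\one$ give
\begin{equation}\label{eq:one}
\|\tau^{-1/2}Y\|_2\ge1,\qquad\|\tau^{-1/2}Y\|_2\ge\|Y\|_2\ge d^{-1/2}.
\end{equation}
The first is an equality at $Y=\tau$. These statements, and those below, also hold with $\tau^{-1/2}$ on the right.

By \eqref{eq:kappa} and \eqref{eq:one}, $g_1$ is Lipschitz. For $g_0$, write $\sigma_\delta=(1-\delta)\sigma+\delta\one/d$. If $\|Y-Y'\|_2\le\delta<1$, then
\[
\|\sigma_\delta^{-1/2}Y'\|_2\le\big((1-\delta)^{-1/2}+\sqrt{d\delta}\,\big)\|\sigma^{-1/2}Y\|_2,
\]
so $g_0$ is uniformly continuous. By \eqref{eq:one}, both $g_i$ dominate the psh function $\sum_aP(a)\log\|Z_a\|_2^2$ minus a constant, and hence so does $w$. Translating the discs in \eqref{eq:w} shows that $w$ is uniformly continuous. Together with Lemma~\ref{lem:poletsky}, this proves the first item.

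By convexity and the equality case of \eqref{eq:one}, $D_2(\cdot\|V|P)$ does not increase along the segment from $Z$ to $V$. So a point of $\{g_1<0\}$ is joined inside that set to some $W\in\mc W$. A point of $\{g_0<0\}$ is likewise joined to a full-rank $\sigma$, and $g_0=-R$ on the segment from $\sigma$ to $O$.
\end{proof}

The next result is modelled on Walsh's theory of polynomial approximation on disconnected sets, where the rate is set by the level at which sublevel sets of a Green function merge \cite{Walsh,Siciak}.

\begin{proposition}[Tests and separation]\label{prop:tests}
Let $E>0$ and $R>0$. If \eqref{eq:testable} holds along an infinite set of blocklengths, then $(E,R)$ is separated at $P$. Conversely, if $(E,R)$ is separated at $P$, it is testable for every sequence of words with $P_x\to P$.
\end{proposition}

\begin{proof}
\emph{From tests to separation.} Consider the polynomials $f_n(Z)=\Tr[T_nZ_x]$ on $\mb A$. For a test $B$ and a full-rank channel $V$, inserting $V_x^{1/2}V_x^{-1/2}$ on either side of $Z_x$ and applying Cauchy--Schwarz gives
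\[
|\Tr[BZ_x]|^2\le\Tr[BV_x]\,e^{nD_2(Z\|V|P_x)}.
\]
Apply this with $(B,V)=(T_n,\sigma)$ and $(\one-T_n,W)$. Uniformly on bounded subsets of $\mb A$, we get
\[
|f_n|^2\le e^{ng_0+o(n)},\qquad|1-f_n|^2\le e^{ng_1+o(n)}.
\]
To replace $P_x$ by $P$ in the first bound, use only the states $\sigma_\delta$, at a cost of at most $-\log(1-\delta)$ in $g_0$, and then let $\delta\to0$.

The functions $f_n$ and $1-f_n$ have the same gradient up to sign. Cauchy's estimate on discs of radius $1/n$ therefore gives
\begin{equation}\label{eq:grad}
\log|\nabla f_n|^2\le n\min\{g_0,g_1\}+o(n),
\end{equation}
again uniformly on bounded sets. Suppose $w(Z)<0$, and choose a disc through $Z$ whose mean in \eqref{eq:w} is negative. The means of its small translates are bounded above by a negative constant. The left side of \eqref{eq:grad} is psh, so averaging over these discs shows that $\nabla f_n\to0$ uniformly near $Z$.

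If a path in the open set $\{w<0\}$ joined some $W\in\mc W$ to $O$, a polygonal path would too. Integrating along it would give $f_n(W)-f_n(O)\to0$. But \eqref{eq:testable} implies $f_n(W)\to1$ and $f_n(O)\to0$.

\emph{From separation to tests.} If $P(a)=0$, then $g_0,g_1,w$ do not depend on $Z_a$. We delete such coordinates and let the test ignore the corresponding $o(n)$ positions. So we may assume that $P$ has full support.

Let $\Omega_0$ be the component of $O$ in $\{w<0\}$, and let $\Omega_1$ be the union of the other components. Separation and Lemma~\ref{lem:regular} give $\{g_i<0\}\subset\Omega_i$ for $i=0,1$. Fix $\delta>0$. The sets $K_i=\Omega_i\cap\{w\le-\delta\}$ are disjoint and compact. Choose a smooth, compactly supported $\chi:\mb A\to[0,1]$ that equals $0$ near $K_0$ and $1$ near $K_1$. Then
\begin{equation}\label{eq:cutoff}
w>-\delta\ \text{ where }\bar\partial\chi\ne0,\qquad
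g_0>-\delta\ \text{ where }\chi\ne0,\qquad
g_1>-\delta\ \text{ where }\chi\ne1.
\end{equation}

Put $m=\min_a(n_a-N-2)/P(a)=n+o(n)$. Apply Lemma~\ref{lem:hormander} with $\varphi=mw$, and define the entire functions $F_0=\chi-v$ and $F_1=1-F_0$. From $w\le g_i$ and \eqref{eq:cutoff},
\[
\int|F_i|^2e^{-mg_i}(1+|Z|^2)^{-N-2}\le c_\delta e^{m\delta},
\]
where $c_\delta$ denotes a constant independent of $n$. Now apply the mean value inequality on balls of a fixed radius, small enough that $g_i$ varies by at most $\delta$ on each. This yields
\begin{equation}\label{eq:sup}
|F_i(Z)|^2\le c_\delta(1+|Z|^2)^{N+2}e^{m(g_i(Z)+2\delta)}\qquad(Z\in\mb A).
\end{equation}
Since $g_i(Z^\dagger)=g_i(Z)$, we may replace each $F_i(Z)$ by $\frac12\big(F_i(Z)+\overline{F_i(Z^\dagger)}\big)$. This preserves both \eqref{eq:sup} and $F_0+F_1=1$.

On $\mb A$, the quantity $1+|Z|^2$ is at most a constant times $\prod_a\|Z_a\|_2^2$. Using \eqref{eq:one} and $mP(a)+N+2\le n_a$, we obtain for every full-rank $\sigma$ and every $W\in\mc W$
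\begin{equation}\label{eq:homog}
\begin{split}
|F_0(Z)|^2&\le c_\delta\,e^{-m(R-2\delta)}\prod_a\|\sigma^{-1/2}Z_a\|_2^{2n_a},\\
|F_1(Z)|^2&\le c_\delta\,e^{-m(E(W)-2\delta)}\prod_a\|W_a^{-1/2}Z_a\|_2^{2n_a}.
\end{split}
\end{equation}
By Liouville's theorem, $F_0$ is a polynomial of degree at most $n_a$ in $Z_a$. Homogenize it to degree exactly $n_a$ using powers of $\Tr Z_a$. The result equals $\Tr[AZ_x]$ for a unique operator $A$ commuting with the permutations that fix $x$. Uniqueness and the symmetry of $F_0$ give $A=A^\dagger$. The homogenization of $F_1$ is $\Tr[(\one-A)Z_x]$.

By homogeneity and continuity, these two polynomials obey \eqref{eq:homog} for all tuples of matrices. Substitute $Z_a=\sigma^{1/2}Y_a$ in the first bound and $Z_a=W_a^{1/2}Y_a$ in the second. Lemma~\ref{lem:sym} then gives
\[
\Tr[A^2\sigma^{\otimes n}]\le c_\delta\,\poly(n)\,e^{-m(R-2\delta)},\qquad
\Tr[(\one-A)^2W_x]\le c_\delta\,\poly(n)\,e^{-m(E(W)-2\delta)}.
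\]
The first bound extends to singular $\sigma$ by continuity. The test $T=\{A\ge\frac12\}$ satisfies $T\le4A^2$ and $\one-T\le4(\one-A)^2$. Letting $\delta\to0$ slowly with $n$ proves \eqref{eq:testable}.
\end{proof}

To trade exponent for rate, we add noise to a test and then square it. The analysis separates low and high degrees, as in small-set expansion for Boolean functions \cite{KKL}. Let $H_2$ be the binary entropy. Choose $\eta\in(0,\frac12]$ with
\begin{equation}\label{eq:eta}
H_2(\eta)+2\eta\log(d/\eta)-2\log(1-\eta)+\eta\le R_0,
\end{equation}
and set $b=2+1/\kappa$ and $E_*=\eta^2/b^2$.

\begin{proposition}[Trading exponent for rate]\label{prop:trade}
If $(E,R)$ is testable, $R\ge R_0$ and $0<E\le E_*$, then $(E-r,R+r)$ is testable for every $r\ge0$.
\end{proposition}

\begin{proof}
Only $0<r\le E_*$ needs proof. Put $t=r/\eta\le\frac12$. Let $\mc N(Y)=(1-t)Y+t\Tr[Y]\one/d$, a self-adjoint unital channel. Given $T$ as in \eqref{eq:testable}, let $S=\mc N^{\otimes n}(T)$. The new test is $S^2$.

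\emph{The useless channels.} Let $\beta=\max_\sigma\Tr[T\sigma^{\otimes n}]$, and fix a full-rank $\sigma$. Use the Hilbert norm $\|Y\|_\sigma^2=\Tr[\sigma Y^\dagger Y]$ and its tensor powers. The orthogonal splitting $M_d(\mb C)=\mb C\one\oplus\{Y:\Tr[\sigma Y]=0\}$ gives an orthogonal expansion $S=\sum_{J\subset\{1,\dots,n\}}S_J$, where $J$ lists the positions in the second summand. Expand $T=\sum_JT_J$ in the same way with respect to $\sigma_t=\mc N(\sigma)$.

If $\Tr[\sigma_tY]=0$, then $\mc N(Y)=(1-t)(Y-\Tr[\sigma Y]\one)$, and so
\[
\|\mc N(Y)\|_\sigma^2\le(1-t)^2\|Y\|_\sigma^2\le(1-t)\|Y\|_{\sigma_t}^2.
\]
It follows that $S_J=\mc N^{\otimes n}(T_J)$ and
\[
\sum_{|J|>\eta n}\|S_J\|_\sigma^2\le(1-t)^{\eta n}\Tr[T^2\sigma_t^{\otimes n}]\le e^{-nr}\beta .
\]
Now let $|J|\le\eta n$. The orthogonal projection of $S$ onto the operators supported on $J$ is the positive operator $\Tr_{J^c}[S(\one_J\otimes\sigma^{\otimes J^c})]$. Its norm is at most its trace. Since $\one\le(d/\eta)\sigma_\eta$ and $\sigma\le\sigma_\eta/(1-\eta)$,
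\[
\|S_J\|_\sigma\le\Tr[S(\one_J\otimes\sigma^{\otimes J^c})]\le(d/\eta)^{\eta n}(1-\eta)^{-n}\beta .
\]
There are at most $e^{nH_2(\eta)}$ such sets $J$. By \eqref{eq:eta} and $r\le\eta$,
\[
\Tr[S^2\sigma^{\otimes n}]\le e^{-nr}\beta+e^{n(R_0-\eta)}\beta^2\le e^{-n(R+r)+o(n)}.
\]
This extends to singular $\sigma$ by continuity.

\emph{The family $\mc W$.} Let $W'_a=\mc N(W_a)$. As $\one-S^2\le2(\one-S)$, it suffices to bound $\Tr[W'_x(\one-T)]$. We use Matsumoto's reverse test \cite{Matsumoto}. Diagonalizing $W_a^{-1/2}W_a'W_a^{-1/2}$ gives pure states $\tau_{a,i}$, probabilities $p_{a,i}$ and numbers $\ell_{a,i}\in[1-t,1+t/\kappa]$ with
\[
W_a=\sum_ip_{a,i}\tau_{a,i},\qquad W'_a=\sum_ip_{a,i}\ell_{a,i}\tau_{a,i}.
\]
Under $p_a$, the variable $\log\ell_{a,i}$ has nonpositive mean and lies in an interval of length at most $bt$. Hoeffding's lemma gives $\sum_ip_{a,i}\ell_{a,i}^q\le e^{q^2b^2t^2/8}$. The expectation of $\one-T$ in a product of the $\tau_{a,i}$ lies in $[0,1]$, so H\"older's inequality gives, for $q>1$,
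\[
\Tr[W'_x(\one-T)]\le\big(\Tr[W_x(\one-T)]\big)^{1-1/q}e^{nqb^2t^2/8}.
\]
Take $q=4E_*/r\ge4$. The exponent $E(W)$ then drops by at most $E_*/q+qb^2t^2/8=r/4+r/2<r$.
\end{proof}

The following bound holds for any ensemble, without a rank assumption. The function $\varepsilon$ is the quantity behind the meta-converse \cite{PPV,MW}, and the result is a quantum counterpart of the random-coding union bound of \cite{PPV}. The decoder combines Li's idea of treating eigenspaces in order of eigenvalue \cite{Li} with the square-root measurement used in \cite{BH}. The last step adapts the Nussbaum--Szko\l{}a inequality \cite{NS}.

\begin{proposition}[One-shot decoding bound]\label{prop:oneshot}
Let $X$ be a random variable with finitely many values, and let $\rho_x$ be states on a space of dimension $\Delta$. Define
\[
\varepsilon(\mu)=\min\big\{\mb E\Tr[\rho_X(\one-T_X)]:\ 0\le T_x\le\one,\ \ \mb E\,T_X\le\one/\mu\big\}.
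\]
For all integers $M,L\ge1$, there is a code with $M$ codewords in the support of $X$ whose error on $x\mapsto\rho_x$ is at most
\begin{equation}\label{eq:oneshot}
\Delta e^{-L}+1400\,L^2\int_0^1\varepsilon(4M/s)\,ds.
\end{equation}
\end{proposition}

\begin{proof}
Draw the codewords independently with the law of $X$. For $0\le j\le L$ put
\[
\Pi^j_x=\{\rho_x>e^{-j}\},\qquad\bar\Pi^j=\mb E\,\Pi^j_X,\qquad G_j=\sum_k\Pi^j_{x(k)},\qquad F_j=\{G_j\ge\tfrac14\}.
\]
The decoder measures $F_1,F_2,\dots,F_L$ in turn until one succeeds. If this is $F_j$, it measures $\{G_j^{-1/2}\Pi^j_{x(k)}G_j^{-1/2}\}_k$, with inverses taken on the support, and outputs $k$. If none succeeds, it outputs an arbitrary message.

Suppose message $k$ is sent. Let $\psi$ be a unit eigenvector of $\rho_{x(k)}$ with eigenvalue in $(e^{-j},e^{1-j}]$, where $1\le j\le L$. Write $\Pi=\Pi^j_{x(k)}$, $G=G_j$ and $B=G-\Pi$, and let $\phi=(\one+B)^{-1}\psi$. Then $\psi-\phi=B\phi$, and
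\[
\delta^2:=\langle\psi,B(\one+B)^{-1}\psi\rangle=\|\psi-\phi\|^2+\|B^{1/2}\phi\|^2 .
\]
For $i<j$ we have $G_i\le\Pi^{j-1}_{x(k)}+B$ and $\Pi^{j-1}_{x(k)}\psi=0$. Hence $\langle\phi,G_i\phi\rangle\le\delta^2$, and
\[
\|F_i\psi\|\le\delta+\|F_i\phi\|\le3\delta .
\]
Next, $(G-\one)\phi=(2\cdot\one-\Pi)(\psi-\phi)$ has norm at most $2\delta$. Therefore $\|(G^{1/2}-\one)\phi\|\le2\delta$ as well. Since $B^{1/2}G^{-1/2}$ is a contraction,
\[
\|(\one-F_j)\psi\|\le\delta+\tfrac43\cdot2\delta\le4\delta,\qquad
\|B^{1/2}G^{-1/2}\psi\|\le\|\psi-G^{1/2}\phi\|+\|B^{1/2}\phi\|\le4\delta .
\]
Apply Lemma~\ref{lem:union} to $\psi'=F_j(\one-F_{j-1})\cdots(\one-F_1)\psi$, for which $u\le16L\delta^2$. The error probability on $\psi$ is at most
\[
1-\|\psi'\|^2+\|B^{1/2}G^{-1/2}\psi'\|^2\le64L\delta^2+(4\delta+4\sqrt L\,\delta)^2\le128L\delta^2 .
\]

The function $y/(1+y)$ is operator concave and at most $\min\{1,y\}$. So the average of $\delta^2$ over the other codewords is at most $\langle\psi,\min\{1,M\bar\Pi^j\}\psi\rangle$. Eigenvalues not exceeding $e^{-L}$ have total weight at most $\Delta e^{-L}$. Summing over the remaining eigenvectors and averaging over $x(k)$, the expected error is at most
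\begin{equation}\label{eq:layers}
\Delta e^{-L}+128L\sum_{j=1}^Le^{1-j}\int_0^1\Tr\big[\bar\Pi^j\{\bar\Pi^j\ge s/M\}\big]\,ds .
\end{equation}

Fix $j$ and $s$. Put $Q=\{\bar\Pi^j\ge s/M\}$, and let the tests $T_x$ attain $\varepsilon(4M/s)$. Splitting $\Pi_x^jQ=\Pi_x^j(\one-T_x)Q+\Pi_x^jT_xQ$ gives
\[
\Tr[\Pi^j_xQ]=\|\Pi_x^jQ\|_2^2\le2\Tr[\Pi_x^j(\one-T_x)]+2\Tr[T_xQ].
\]
Average this, using $\Pi^j_x\le e^j\rho_x$ and $(s/M)\Tr Q\le\Tr[\bar\Pi^jQ]$. The result is
\[
\Tr[\bar\Pi^jQ]\le2e^j\varepsilon(4M/s)+\tfrac12\Tr[\bar\Pi^jQ].
\]
Thus the integrand in \eqref{eq:layers} is at most $4e^j\varepsilon(4M/s)$. As $512e<1400$, some code satisfies \eqref{eq:oneshot}.
\end{proof}

\begin{proposition}[Codes and tests]\label{prop:codes}
\leavevmode
\begin{enumerate}
\item For every code of size $M$, with or without shared randomness, there are a word $x$ having the type of some codeword and a test $T$ such that, for all $W$ and $\sigma$,
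\[
\Tr[W_x(\one-T)]\le(n+1)^{|\mc X|}\err(W),\qquad\Tr[\sigma^{\otimes n}T]\le(n+1)^{|\mc X|}/M .
\]
\item Let $E>0$. If $(E-r,R+r)$ is testable for every $r\ge0$, then $E$ is achievable at rate $R$ and composition $P$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first item, choose the message uniformly. Some type occurs for the transmitted word with probability at least $(n+1)^{-|\mc X|}$. Let $x$ have this type, and condition on its occurrence. Permute the tensor factors of $\Lambda_k$ by a permutation taking $x(k)$ to $x$, and let $T$ be the conditional expectation of the result. The first bound is immediate. The second follows from $\sum_k\Lambda_k=\one$ and the permutation invariance of $\sigma^{\otimes n}$.

For the second item, let $W^1,\dots,W^K\in\mc W$ be a $1/n$-net in operator norm, with $K=\poly(n)$. By \eqref{eq:kappa}, each $W\in\mc W$ has a neighbour $W^i$ in the net with $W_y\le e^{1/\kappa}W^i_y$ for all $y\in\mc X^n$. As $E$ is uniformly continuous, it suffices to bound the errors on the net. Let $X$ be uniform on the words of type $P_x$, and put
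\[
\rho_y=\frac1\Gamma\sum_ie^{nE(W^i)}W^i_y,\qquad\Gamma=\sum_ie^{nE(W^i)}.
\]

Take a test $T$ for $(E-r,R+r)$. Let $T_y$ be the average of its conjugates by the permutations taking $x$ to $y$. Then $\mb E\,T_X$ is the symmetrization of $T$, so \eqref{eq:post} gives $\|\mb E\,T_X\|\le e^{-n(R+r)+o(n)}$. Consequently
\[
\varepsilon\big(e^{n(R+r)-o(n)}\big)\le\Gamma^{-1}e^{nr+o(n)}.
\]
Let $M=\lceil e^{nR}\rceil$ and $\bar E=\max E$. The function $\varepsilon$ is nondecreasing. Applying the last bound on finite grids of values of $r$, of arbitrarily small mesh, we get $\varepsilon(4M/s)\le e^{o(n)}/(\Gamma s)$ uniformly for $e^{-n\bar E}\le s\le1$. Smaller values of $s$ contribute at most $e^{-n\bar E}\le K/\Gamma$ to the integral in \eqref{eq:oneshot}.

Proposition~\ref{prop:oneshot}, with $\Delta=d^n$ and $L=n^2$, now gives a code of composition $P_x$ whose error on $\rho$ is at most $e^{o(n)}/\Gamma$. Its error on $W^i$ is at most $e^{-nE(W^i)+o(n)}$.
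\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $E$ is achievable, then $(E,R)$ is testable by Proposition~\ref{prop:codes}, and so it is separated by Proposition~\ref{prop:tests}. Conversely, a separated pair is testable by Proposition~\ref{prop:tests}. If also $E\le E_*$, Proposition~\ref{prop:trade} makes every $(E-r,R+r)$ testable, and Proposition~\ref{prop:codes} supplies the codes.
\end{proof}

\section{Compound and Arbitrarily Varying Channels}

Constant profiles describe the compound channel. Let $p_n(R)$ be the minimum of $\max_{W\in\mc W}\err(W)$ over all codes of rate $R$ and blocklength $n$. Define the sphere-packing and random-coding exponents by
\begin{align*}
\Esp(R,P)&=\sup\{E\in(0,\infty):\ (E,R)\text{ is separated at }P\},\\
\Er(R,P)&=\inf_{r\ge0}\big[\Esp(R+r,P)+r\big],
\end{align*}
with $\sup\emptyset=0$. Write $\Esp(R)$ and $\Er(R)$ for their suprema over $P$. Lowering $E$ can only raise $w$, so $(E,R)$ is separated whenever $0<E<\Esp(R,P)$.

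\begin{theorem}[Compound channel reliability]\label{thm:compound}
Let $\mc W$ be a compact family with full-rank outputs. For every $R>0$,
\begin{equation}\label{eq:bounds}
\Er(R)\le\liminf_{n\to\infty}-\frac1n\log p_n(R)\le\limsup_{n\to\infty}-\frac1n\log p_n(R)\le\Esp(R).
\end{equation}
If $C>0$, there is $R_*<C$ such that
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}-\frac1n\log p_n(R)=\Esp(R)\qquad(R_*<R<C).
\end{equation}
Both statements remain true if shared randomness is allowed.
\end{theorem}

The proof uses one explicit path, which we estimate by complex interpolation in the manner of \cite{SBT}. Fix $W\in\mc W$ and a full-rank state $\sigma$. For $s\in[0,1]$ put
\[
q_a(s)=\Tr[W_a^s\sigma^{1-s}],\qquad\Psi(s)=-\sum_aP(a)\log q_a(s),\qquad Z^s_a=\frac{W_a^s\sigma^{1-s}}{q_a(s)}.
\]
The path $Z^s$ runs from $\sigma$ to $W$. It leaves the Hermitian matrices when these do not commute. The effect of the other channels is measured by
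\begin{align*}
\Theta(s,t)&=\max_{V\in\mc W}\sum_aP(a)\log\frac{q_a(s)}{\Tr\big[V_a^{-1}\,W_a^{(1+s+it)/2}\,\sigma^{1-s}\,W_a^{(1+s-it)/2}\big]},\\
\gamma(s)&=\int_{\mb R}\Theta(s,t)\,\frac{\sin\pi s}{2(\cosh\pi t+\cos\pi s)}\,dt .
\end{align*}
The function $\Theta$ is bounded and continuous, and the choice $V=W$ shows that $\Theta\ge0$. Hence $\gamma$ is nonnegative and continuous on $(0,1)$.

\begin{proposition}[Interpolating path]\label{prop:path}
For constants $E,R>0$ and for $0<s<1$,
\begin{equation}\label{eq:path}
w(Z^s)\le\Psi(s)-sE-(1-s)R-\gamma(s).
\end{equation}
If the right side is negative for all such $s$, then $(E,R)$ is not separated at $P$.
\end{proposition}

\begin{proof}
On the strip $0\le\operatorname{Re}\zeta\le1$, let $Y_a(\zeta)=W_a^{(s+\zeta)/2}\sigma^{1-(s+\zeta)/2}$ and
\[
u(\zeta)=w\big((Y_a/\Tr Y_a)_a\big)+\sum_aP(a)\log|\Tr Y_a|^2 .
\]
This function is subharmonic away from the isolated zeros of the traces. The inequalities $w\le g_0$ and $w\le g_1$ give
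\[
u\le\sum_aP(a)\log\|Y_a\sigma^{-1/2}\|_2^2-R,\qquad
u\le\min_{V\in\mc W}\sum_aP(a)\log\|V_a^{-1/2}Y_a\|_2^2-E .
\]
Both majorants are bounded and continuous on the strip, so $u$ extends subharmonically across the zeros. At $\zeta=it$ the first majorant equals $-\Psi(s)-R$. At $\zeta=1+it$ the second equals $-\Psi(s)-E-\Theta(s,t)$.

The kernel in the definition of $\gamma$ is the harmonic measure of the line $\operatorname{Re}\zeta=1$ seen from $s$, and its mass is $s$. Therefore
\[
u(s)\le-\Psi(s)-sE-(1-s)R-\gamma(s).
\]
Since $u(s)=w(Z^s)-2\Psi(s)$, this is \eqref{eq:path}. For the last claim, note that $w(W)\le-E$ and $g_0(\sigma)=-R$, and extend the path from $\sigma$ to $O$ by Lemma~\ref{lem:regular}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compound}]
Suppose that $E>0$ and that codes of rate $R$, possibly with shared randomness, have worst-case error at most $e^{-nE}$ for infinitely many $n$. Apply the first item of Proposition~\ref{prop:codes}, and pass to a subsequence on which the types converge to some $P$. Proposition~\ref{prop:tests} gives $E\le\Esp(R,P)$. This proves the upper bound in \eqref{eq:bounds}.

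Now let $0<E<\Er(R,P)$. For each $r\ge0$, either $E-r\le0$ or $(E-r,R+r)$ is separated at $P$. In both cases the pair is testable, so $E$ is achievable by Proposition~\ref{prop:codes}. This proves the lower bound.

We next show that $\Esp(C,P)=0$ for every $P$. Choose $W\in\mc W$ with $I(P,W)\le C$, and let $\sigma=\sum_aP(a)W_a$. The function $\Psi$ is concave, with $\Psi(1)=0$ and $\Psi'(1)=-I(P,W)$. Thus $\Psi(s)\le(1-s)C$, and Proposition~\ref{prop:path} shows that no pair $(E,C)$ with $E>0$ is separated.

Take $E_*$ for $R_0=C/2$, put $R_*=\max\{C/2,\,C-E_*\}$, and let $R_*<R<C$. Suppose $\Esp(R,P)>E_*$. Then $(E_*,R)$ is testable. By Propositions~\ref{prop:trade} and~\ref{prop:tests}, the pair $(E_*-(C-R),\,C)$ is separated, which we have just excluded. Hence $\Esp(R,P)\le E_*$ for every $P$. Theorem~\ref{thm:main} then achieves every positive $E<\Esp(R,P)$, which proves \eqref{eq:exact}.
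\end{proof}

An \emph{arbitrarily varying channel} is given by quantum channels $\Phi_a:M_{d'}(\mb C)\to M_d(\mb C)$, one for each $a\in\mc X$. A jammer chooses any state $\tau$ on $(\mb C^{d'})^{\otimes n}$, and the word $x$ is received as $(\Phi_{x_1}\otimes\cdots\otimes\Phi_{x_n})(\tau)$. The jammer knows neither the message nor the shared randomness. A jammer who picks one of finitely many channels at each use is the case in which every $\Phi_a$ begins by measuring in a fixed basis. Let $p^{\mathrm{av}}_n(R)$ be the least worst-case error of a rate-$R$ code with shared randomness.

\begin{corollary}[Arbitrarily varying channel reliability]\label{cor:avc}
Suppose that $\Phi_a(\tau)$ has full rank for all $a\in\mc X$ and $\tau\in\mc D_{d'}$. Then the conclusions of Theorem~\ref{thm:compound} hold for $p_n^{\mathrm{av}}(R)$, with
\[
\mc W=\{(\Phi_a(\tau))_a:\ \tau\in\mc D_{d'}\}.
\]
\end{corollary}

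\begin{proof}
The jammer may use $\tau^{\otimes n}$, so the converse for $\mc W$ with shared randomness applies. For achievability we use Ahlswede's random permutation \cite{Ahlswede}. Take an optimal code for $\mc W$, permute the positions uniformly at random, and undo the permutation before decoding. This replaces the jammer's state by its symmetrization. Lemma~\ref{lem:post} gives $p_n^{\mathrm{av}}(R)\le(n+1)^{d'^2}p_n(R)$.
\end{proof}

The family in Corollary~\ref{cor:avc} is convex, and one might expect its worst member to determine the exponent. To see that it does not, let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices, take $\mc X=\{+,-\}$, and set
\[
W^\theta_\pm=\tfrac12\big(\one\pm\tfrac12\mathsf X\pm\theta\,\mathsf Y+\tfrac12\mathsf Z\big).
\]
Let the jammer choose $\theta=\frac12$ or $\theta=-\frac12$ at each use. Then $\mc W=\{W^\theta:|\theta|\le\frac12\}$, and all outputs have full rank.

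\begin{theorem}[A jammer is worse than its worst channel]\label{thm:gap}
For this arbitrarily varying channel there is $R_1<C$ with the following property. For each $R\in(R_1,C)$, there is an exponent $E$ that is achieved at rate $R$ on every memoryless channel $W^\theta\in\mc W$ when the decoder knows $\theta$, and yet
\[
\limsup_{n\to\infty}-\frac1n\log p^{\mathrm{av}}_n(R)<E .
\]
\end{theorem}

\begin{proof}
A rotation about the $z$ axis followed by dephasing turns $W^\theta$ into $W^0$. So every exponent achievable on $W^0$ is achievable on $W^\theta$ with the same codewords, and $C$ is the capacity of $W^0$. Put $\rho=W^0_+$. Let $A_s=\frac12\big((W^0_+)^s+(W^0_-)^s\big)$, which is the diagonal part of $\rho^s$. By symmetry, $C=D(\rho\|A_1)$.

Fix $s_0\in[\frac12,1)$, and apply Proposition~\ref{prop:path} with $W=W^0$ and $\sigma=A_{s_0}^{1/s_0}/\Tr A_{s_0}^{1/s_0}$. This $\sigma$ is diagonal and not a multiple of $\one$, so it does not commute with $\rho$. Conjugation by $\mathsf Z$ fixes $\sigma$ and exchanges $W^\theta_+$ with $W^\theta_-$. Hence $\Psi(s)=-\log\Tr[\rho^s\sigma^{1-s}]$, and neither $\Psi$ nor $\gamma$ depends on $P$.

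The function $\Psi$ is strictly concave and vanishes at $0$ and $1$. Define $E,R>0$ by writing its tangent at $s_0$ as $s\mapsto sE+(1-s)R$. Evaluating at $s_0$ gives
\[
E=-\log\Tr A_{s_0}^{1/s_0}-\frac{1-s_0}{s_0}R .
\]
For $s_0\in[\frac12,1)$, this exponent is achievable on $W^0$ at rate $R$ by the random-coding theorem for a known channel \cite{Renes,LY,CL}.

We claim that $\gamma(s_0)>0$. The denominator in $\Theta(s,t)$, evaluated at $V=W^\theta$, has $\theta$-derivative at $0$ equal to
\[
-\tfrac12\Tr\big[\mathsf Y\,\rho^{(s-1+it)/2}\sigma^{1-s}\rho^{(s-1-it)/2}\big]
=\pm\,\xi\,(p_1p_2)^{(s-1)/2}\sin\Big(\frac t2\log\frac{p_1}{p_2}\Big).
\]
Here $p_1\ne p_2$ are the eigenvalues of $\rho$, and $\xi\ne0$ is the off-diagonal entry of $\sigma^{1-s}$ in a real eigenbasis of $\rho$. The derivative is nonzero for almost every $t$, and $\theta$ may take either sign. So $\Theta(s_0,t)>0$ for almost every $t$, which proves the claim.

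Near $s_0$, the right side of \eqref{eq:path} is therefore bounded above by a negative constant. Away from $s_0$, strict concavity gives the same conclusion. It thus stays negative on $(0,1)$ when $E$ is replaced by a slightly smaller $E'$, independent of $P$. Hence $\Esp(R)\le E'<E$, and Corollary~\ref{cor:avc} gives the stated inequality.

It remains to see which rates occur. The rate $R=\Psi(s_0)-s_0\Psi'(s_0)$ is continuous in $s_0$ and tends to $D(\rho\|A_1)=C$ as $s_0\to1$. Moreover $R<C$, because $E>0$, H\"older's inequality and concavity give, in turn,
\[
(1-s_0)R<\Psi(s_0)\le-\log\Tr[\rho^{s_0}A_1^{1-s_0}]\le(1-s_0)C .
\]
These rates therefore cover an interval $(R_1,C)$.
\end{proof}

For classical channels, \eqref{eq:bounds} has the form of the bounds in \cite{CK,HT}, where the sphere-packing exponent at each composition is that of the worst channel. For a single quantum channel, the exponent near capacity is the Petz--R\'enyi expression of \cite{Dalai,Renes,LY,CL}. The term $\gamma$ in \eqref{eq:path} is an explicit correction to it, and Theorem~\ref{thm:gap} shows that the loss discovered in \cite{WHMC} affects even the worst-case exponent of a convex family. Related losses are known in composite hypothesis testing \cite{BBH,MSW,FMVW,HF}. The single-copy bounds in \cite{MSW,FMVW} use operator geometric means, and are the closest precedent for the discs in \eqref{eq:w}.

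Our results have three limitations. The formula for $\Esp$ is an optimization over paths and discs in a fixed space, and we give no efficient algorithm for it. Full rank is used in Propositions~\ref{prop:tests} and~\ref{prop:trade}, so pure-state channels are covered only by the one-shot bound. Finally, the two bounds in \eqref{eq:bounds} need not meet at low rates, where the reliability function is unknown even for a single classical channel.

\end{document}
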